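# Bias-Calibrated Overlap-Adaptive Regularization for Conditional Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional average treatment effect (CATE) is hard to estimate where one treatment is rarely given. Overlap-adaptive regularization (OAR) responds by penalizing the second stage of a meta-learner more heavily in such regions. Its main guarantee, due to Melnychuk et al. (2026), asserts that OAR has no more variance than constant regularization (CR) of the same mean strength, and not much more bias. We show that this variance inequality fails for every non-constant regularization function, and we replace it with a stronger and sharp result. Specifically, we set the strength by *bias calibration*, which needs no outcomes. Calibrated dropout on uncorrelated features has at most the variance of CR on every design if and only if its regularization function is constant or proportional to $1/\nu+a$ with $a\ge-2$, where $\nu$ is the overlap weight. If effects are smaller in directions of lower overlap, the bias does not increase either, so OAR improves on optimally tuned CR. For kernel ridge regression, the exact condition is $a\ge0$. Furthermore, we prove two-sided finite-sample bounds that carry the dropout comparison over to estimated nuisance functions, without strong overlap and without debiasing the penalty.

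## 1 Introduction

The CATE describes how the effect of a treatment varies with covariates, and it is the basis for individualized treatment decisions. A standard estimator is the DR-learner (Kennedy, 2023), which regresses a doubly robust pseudo-outcome on the covariates. The variance of this pseudo-outcome scales with $1/\nu(x)$, where $\nu=\pi(1-\pi)$ and $\pi$ is the propensity score. A single regularization level can therefore be too weak in one region and too strong in another.

Melnychuk et al. (2026) proposed OAR, which lets the level depend on $\nu(x)$. Their main theoretical result (their Proposition 5) concerns dropout in a linear second stage. It bounds the excess risk, up to constants, by a variance term, a bias term and a nuisance remainder. It then asserts that OAR has at most the variance term of CR when the outcome variance is constant. For the bias, it gives a qualitative statement under a low-overlap-low-heterogeneity (LOLH) inductive bias.

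However, this does not establish that OAR has the smaller risk. The bias may increase, and upper bounds alone cannot rank two estimators. Moreover, the variance inequality is false as stated (Proposition 1).

We obtain a risk guarantee by matching the two methods differently: we equalize the trace of their squared bias. An exact identity then gives the difference of the variances and identifies all regularization functions for which it has the right sign.

We make three contributions. **(1)** We characterize the functions for which OAR dropout dominates CR, with exact formulas for the change in variance and in bias (Proposition 2, our main result). The improvement factor can be of order $\max\nu/\min\nu$ (Proposition 6). **(2)** We transfer this comparison to the fitted estimators. Errors in the estimated penalty cost only a factor $1+O(\varepsilon)$ (Proposition 4 and Corollary 1). **(3)** We give the corresponding variance characterization for kernel ridge regression at every sample size (Proposition 5).

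## 2 Related Work

**Meta-learners under low overlap.** Orthogonal learners have second-order nuisance errors (Foster & Syrgkanis, 2023; Kennedy, 2023). The R-learner (Nie & Wager, 2021) and inverse-variance weighting (Fisher, 2024) put overlap weights into the loss. Kim (2026) obtains minimax kernel rates in terms of a scalar overlap parameter, and Sohn & Chen (2026) study when balancing weights help. These works do not compare OAR with CR on a given distribution. To our knowledge, the only such results are Propositions 5 and 7 of Melnychuk et al. (2026).

**Adaptive shrinkage.** Dropout in a linear model is a generalized ridge penalty (Wager et al., 2013). Penalties proportional to the noise variance are Bayes optimal under an isotropic Gaussian prior (Kimeldorf & Wahba, 1970; Xie et al., 2012). The idea of minimizing variance at a fixed resolution goes back to Backus & Gilbert (1970). The optimality statements for $a=0$ below are instances of these classical ideas. Our contribution is the full class of admissible functions and the risk comparison for a fixed CATE.

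**Misspecified weights.** The closest characterization concerns unpenalized regression. Following Szroeter (1994), Bryan et al. (2024) consider least squares with true variances $w_i$ and working variances $\tilde w_i$. Its generalized variance is at most that of ordinary least squares on every design exactly when $1\le\tilde w_i/\tilde w_j\le2w_i/w_j-1$ for all $w_i\ge w_j$. For $\tilde w=w+a$ on $w\ge4$, this gives the same threshold $a\ge-2$ that we find for dropout. Their class also contains non-affine functions such as $\sqrt w$, which fail in both of our problems.

**Random design.** Proposition 4 uses matrix concentration in the manner of Hsu et al. (2014). We need a two-sided version with leading constant near one and noise that is only square-integrable.

## 3 Preliminaries

**Notation.** We write $\mathbb P_n$ for the sample mean, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semi-definite order. We set $\Sigma=\mathbb E[XX^\top]$ and $\Sigma_f=\mathbb E[f(X)XX^\top]$. The operator $\operatorname{diag}$ keeps the diagonal of a matrix.

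**Problem setup.** We observe i.i.d. copies of $Z=(X,A,Y)$ with $X\in\mathbb R^d$, $\Sigma\succ0$ and $A\in\{0,1\}$. Let $\pi(x)=\mathbb P(A=1\mid X=x)$, let $\mu_0,\mu_1$ be the outcome regressions in the two arms, and let $\eta=(\mu_0,\mu_1,\pi)$. We assume consistency, unconfoundedness and $0<\pi<1$. The CATE is then $\tau=\mu_1-\mu_0$, and $1/\nu\ge4$. The $L_2$ projection of $\tau$ onto linear functions is $g^*(x)=\beta^{*\top}x$.

**DR-learner.** Given a penalty matrix $\Gamma$, the estimator is $\hat g_\Gamma(x)=\hat\beta^\top x$, where

$$\hat\beta=(\mathbb P_n[XX^\top]+\Gamma)^{-1}\mathbb P_n[X\phi(Z,\hat\eta)],\qquad \phi(Z,\eta)=\frac{(A-\pi(X))(Y-\mu_A(X))}{\nu(X)}+\mu_1(X)-\mu_0(X).$$

Unless stated otherwise, we adopt the conditional variance assumption of Melnychuk et al. (2026): $\operatorname{Var}(Y\mid X,A)=\sigma^2>0$. It gives $\operatorname{Var}(\phi(Z,\eta)\mid X)=\sigma^2/\nu(X)$. With $M=\sigma^2\Sigma_{1/\nu}$, assumed finite, the leading excess risk is $R=V+B$, where

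$$V(\Gamma)=\tfrac1n\operatorname{tr}\big[\Sigma(\Sigma+\Gamma)^{-1}M(\Sigma+\Gamma)^{-1}\big],\qquad B(\Gamma)=\|\Sigma^{1/2}(\Sigma+\Gamma)^{-1}\Gamma\beta^*\|^2.\tag{1}$$

Here, $V$ is their variance term. $B$ is the exact squared shrinkage bias, which they bound by $\beta^{*\top}\Gamma\beta^*$. A *design* is a choice of the law of $X$, of $\nu$, and of $\sigma^2/n$.

**CR and OAR.** CR uses $\Gamma=\lambda I$ with $\lambda>0$. OAR dropout uses $\Gamma=\kappa\operatorname{diag}[\Sigma_{\ell(\nu)}]$, with a strength $\kappa>0$ and a measurable regularization function $\ell:(0,1/4]\to[0,\infty)$. Melnychuk et al. (2026) propose

$$\ell_{\rm m}=\frac1{4\nu}-1,\qquad\ell_{\log}=-\log(4\nu),\qquad\ell_{{\rm m}^2}=\frac1{16\nu^2}-1,\tag{2}$$

together with *mean rescaling*, $\kappa=\lambda/\mathbb E[\ell(\nu(X))]$.

## 4 Bias calibration

We first define our rule for $\kappa$ and then show why a new rule is needed. All proofs are in Appendix A.

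### 4.1 General framework

> **Definition 1 (Bias calibration).** The squared bias is a quadratic form in the target function. Let $T$ be its trace, so that in Eq. (1)
> $$T(\Gamma)=\operatorname{tr}\big[\Gamma(\Sigma+\Gamma)^{-1}\Sigma(\Sigma+\Gamma)^{-1}\Gamma\big].$$
> A strength $\kappa$ is **calibrated** to $\lambda$ if OAR at $\kappa$ and CR at $\lambda$ have the same $T$.

**Interpretation.** $T$ is the mean squared bias when the coefficients are independent random signs. Calibration thus makes the two methods equally biased for effects that are unrelated to overlap. It depends on neither $\beta^*$ nor $\sigma^2$.

### 4.2 Difference from the literature

**Proposition 1 (Failure of mean rescaling).** *For every non-constant $\ell$, there are a finitely supported design with $d=2$ and $\Sigma=I$, and a $\lambda>0$, such that mean-rescaled OAR has $V(\Gamma)>V(\lambda I)$. For the functions in Eq. (2), a single design gives $V(\Gamma)/V(\lambda I)\ge(1+\lambda)^2/3$ for all $\lambda$.*

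These designs satisfy strong overlap and the conditional variance assumption. They therefore contradict the variance inequality in Proposition 5 of Melnychuk et al. (2026). The argument given there finds the best penalty of a fixed trace, but the functions in Eq. (2) need not produce that penalty.

## 5 Instantiations of calibrated OAR

### 5.1 Calibrated dropout

CR is invariant under rotations, so we choose coordinates in which $\Sigma=\operatorname{diag}(e_j)$. Define

$$w_j=\frac{\mathbb E[X_j^2/\nu(X)]}{\mathbb E[X_j^2]}\ge4,\qquad\ell_j=\frac{\mathbb E[X_j^2\,\ell(\nu(X))]}{\mathbb E[X_j^2]},$$

both assumed finite. A large $w_j$ means that feature $j$ is active where overlap is low.

> **OAR dropout on principal components** drops feature $j$ with odds $\kappa\ell(\nu(x))/e_j$, independently across features. Its explicit penalty is $\Gamma_\kappa=\operatorname{diag}(\gamma_j)$ with $\gamma_j=\kappa\ell_j$.

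The explicit form holds because a rescaled dropout mask has mean one and variance equal to its odds. When $\Sigma=I$, which is the case treated in the variance argument of Melnychuk et al. (2026), this is exactly their OAR dropout.

Write $q_j=\gamma_j/(e_j+\gamma_j)$ and $p_j=\lambda/(e_j+\lambda)$. Then

$$V(\Gamma_\kappa)=\frac{\sigma^2}n\sum_jw_j(1-q_j)^2,\qquad B(\Gamma_\kappa)=\sum_je_jq_j^2\beta_j^{*2},\qquad T(\Gamma_\kappa)=\sum_je_jq_j^2,\tag{3}$$

and the same formulas hold for CR with $p_j$ in place of $q_j$. In Eq. (3) and Proposition 2 we also allow $d=\infty$, with $\sum_je_j<\infty$ and $\sum_j\beta_j^{*2}<\infty$.

> **Definition 2 (LOLH).** For $H\ge1$, the CATE satisfies $\mathsf{LOLH}(H)$ if $w_j<w_k$ implies $\beta_k^{*2}\le H\beta_j^{*2}$. When $\Sigma=I$, we also accept the following averaged condition: the mean of $\beta_j^{*2}$ over every non-empty set $\{j:w_j>t\}$ is at most $H$ times its mean over all $j$.

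**Proposition 2 (When OAR dominates CR).** *For a non-constant $\ell$, the following are equivalent:*

- *(i) $\ell$ is a positive multiple of $1/\nu+a$ for some $a\ge-2$.*
- *(ii) For every design and every $\lambda>0$, a calibrated $\kappa$ exists and $V(\Gamma_\kappa)\le V(\lambda I)$.*
- *(iii) For every design and every $\beta^*$ satisfying $\mathsf{LOLH}(1)$, we have $\inf_\kappa R(\Gamma_\kappa)\le\inf_\lambda R(\lambda I)$.*

*Moreover, let $\ell=1/\nu+a$ with $a\ge-2$, let $\kappa$ be calibrated to $\lambda$, and suppose that the $w_j$ are not all equal (otherwise $\Gamma_\kappa=\lambda I$). Then:*

*(a) **Variance.** Every summand below is non-negative, and*

$$V(\lambda I)-V(\Gamma_\kappa)=\frac{\sigma^2}n\sum_j(q_j-p_j)^2\Big[w_j+2a+e_j\Big(\frac1\kappa+\frac a\lambda\Big)\Big]>0.\tag{4}$$

*(b) **Bias.** Let $b_+$ and $b_-$ be the means of $\beta_j^{*2}$ over $\{\gamma_j>\lambda\}$ and $\{\gamma_j<\lambda\}$, with weights $e_j|q_j^2-p_j^2|$. Both sets have the same total weight $m>0$, and*

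$$B(\Gamma_\kappa)-B(\lambda I)=m\,(b_+-b_-).\tag{5}$$

*Under $\mathsf{LOLH}(H)$, $B(\Gamma_\kappa)\le H\,B(\lambda I)$. In particular, $\mathsf{LOLH}(1)$ gives $R(\Gamma_\kappa)<R(\lambda I)$ for every $\lambda>0$.*

*(c) **Optimal shape.** For $a=0$, $\Gamma_\kappa$ minimizes $V$ among all diagonal penalties with $T\le T(\lambda I)$.*

The proof (Appendix A.3) expands the quadratic objective of each estimator around its minimizer. Calibration cancels the first-order terms.

**Interpretation.** Statement (iii) allows oracle tuning, so no rescaling can repair a function outside the class (i). This applies to all three functions in Eq. (2); for example, $\ell_{\rm m}$ has $a=-4$. The extreme admissible function is the sum of the two treatment odds:

$$\frac1\nu-2=\frac\pi{1-\pi}+\frac{1-\pi}\pi.$$

Eq. (5) shows that a condition on $\beta^*$ is needed for the bias comparison. For $d=2$, $\mathsf{LOLH}(1)$ is both necessary and sufficient. The rotation is needed as well.

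**Proposition 3 (Correlated features).** *Suppose the penalty $\kappa\operatorname{diag}[\Sigma_{\ell(\nu)}]$ is applied to standardized features without rotating them. Then statement (ii) fails for every non-constant $\ell$.*

### 5.2 Estimated nuisance functions

We now show that $R$ describes the error of the fitted estimator from above and below. Let $d<\infty$. An independent first-stage sample, on which we condition, supplies $\hat\eta$, the penalty $\Gamma$, and an estimate $\Sigma_0\succ0$ of $\Sigma$.

Let $\hat v(x)=\operatorname{Var}(\phi(Z,\hat\eta)\mid X=x)$ and $\hat M=\Sigma_{\hat v}$, assumed finite. Let $\hat R$ be $R$ computed with $(\Sigma_0,\hat M)$ in place of $(\Sigma,M)$. The conditional bias of the pseudo-outcome is the usual product

$$r=\mathbb E[\phi(Z,\hat\eta)\mid X]-\tau=(\pi-\hat\pi)\Big(\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\Big).$$

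Finally, set

$$\operatorname{Err}(\Gamma)=\big(\mathbb E\|\hat g_\Gamma-g^*\|_{L_2}^2\big)^{1/2},\qquad\operatorname{Rem}=2\|r\|_{L_2}+2\sqrt{L/n}\,\|\tau-g^*\|_{L_2},$$

where $L\ge1$ is an almost sure bound on $X^\top\Sigma_0^{-1}X$.

**Proposition 4 (Two-sided excess risk bound).** *Let $0<\varepsilon\le1/100$ and $0<s\le1$. Assume*

$$(1-\varepsilon)\Sigma_0\preceq\Sigma\preceq(1+\varepsilon)\Sigma_0,\qquad\Gamma\succeq s\Sigma_0,\qquad n\ge3L\varepsilon^{-2}\log(8dLn/s^2).$$

*Then, without the conditional variance assumption,*

$$(1-4\varepsilon)\hat R(\Gamma)^{1/2}-\operatorname{Rem}\ \le\ \operatorname{Err}(\Gamma)\ \le\ (1+6\varepsilon)\hat R(\Gamma)^{1/2}+\operatorname{Rem}.$$

No matrix needs to be diagonal here, so the bound also covers the original OAR penalty on correlated features. For the comparison, we work in an eigenbasis of $\Sigma_0$ and let $e_j$ in Eq. (3) denote its eigenvalues.

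**Corollary 1 (Fitted OAR versus fitted CR).** *Let $\ell=1/\nu$, and let $\hat w_j$ be first-stage estimates of $w_j$. Let $\Gamma_\kappa=\kappa\operatorname{diag}(w_j)$ and $\hat\Gamma=\hat\kappa\operatorname{diag}(\hat w_j)$ both be calibrated to $\lambda$. Assume that Proposition 4 applies to $\hat\Gamma$ and $\lambda I$, and that all ratios $\hat w_j/w_j$ and $\hat M_{jj}/(\sigma^2e_jw_j)$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. Then*

$$\operatorname{Err}(\hat\Gamma)\le(1+15\varepsilon)\sqrt\varrho\,\big(\operatorname{Err}(\lambda I)+\operatorname{Rem}\big)+\operatorname{Rem},\qquad\varrho=\frac{R(\Gamma_\kappa)}{R(\lambda I)}.$$

*Under $\mathsf{LOLH}(H)$, $\varrho\le H$. If $H=1$ and the $w_j$ are not all equal, then $\varrho<1$.*

**Interpretation.** Besides the doubly robust product, the remainder of Melnychuk et al. (2026) contains $\|\hat\pi-\pi\|_{L_2}^2$ for OAR and $\|\hat\pi-\pi\|_{L_4}^4$ for debiased OAR. Neither term appears here. The ratios in Corollary 1 may approach one arbitrarily slowly, so the penalty needs no debiasing. We also do not require that $\nu$ be bounded away from zero or that $\tau$ be linear.

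**Heteroskedastic outcomes.** For $a=0$, the proofs use only $w_j>0$. Hence, Corollary 1 holds without the conditional variance assumption if we define $\sigma^2w_j=\hat M_{jj}/e_j$. Both $\hat w_j$ and $\mathsf{LOLH}$ then refer to these noise levels.

### 5.3 Non-parametric target models

Fix covariates $x_1,\dots,x_n$, a kernel $K$, and an evaluation law $Q$ with $\int K(x,x)\,dQ<\infty$, for example $Q=\mathbb P(X)$. Let $\mathbf K$ be the Gram matrix, and assume that $k(x)=(K(x_i,x))_i$ is not $Q$-almost surely zero. Put $W=\operatorname{diag}(1/\nu(x_i))$ and $D=\operatorname{diag}(\ell(\nu(x_i)))$, with $\ell>0$.

Let $\Phi$ be the vector of oracle pseudo-outcomes. Without an intercept, the kernel OAR estimator of Melnychuk et al. (2026, Corollary 1) is $\alpha'(x)^\top\Phi$, and CR is $\alpha(x)^\top\Phi$, where

$$\alpha'(x)=(\mathbf K+n\kappa D)^{-1}k(x),\qquad\alpha(x)=(\mathbf K+n\lambda I)^{-1}k(x).$$

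Given the covariates, the exact integrated variance and the trace of the squared bias on the reproducing kernel Hilbert space $\mathcal H_K$ are

$$V(\alpha)=\sigma^2\!\int\alpha^\top W\alpha\,dQ,\qquad T(\alpha)=\int\Big\|\sum_i\alpha_i(x)K(x_i,\cdot)-K(x,\cdot)\Big\|_{\mathcal H_K}^2dQ(x).$$

**Proposition 5 (Kernel ridge regression).** *A calibrated $\kappa$ always exists. If $\ell=1/\nu+a$ with $a\ge0$, then every calibrated $\kappa$ satisfies*

$$V(\alpha)-V(\alpha')=\sigma^2\!\int(\alpha'-\alpha)^\top\Big[W+2aI+\Big(\frac1\kappa+\frac a\lambda\Big)\frac{\mathbf K}n\Big](\alpha'-\alpha)\,dQ\ \ge0.\tag{6}$$

*Conversely, let $\ell>0$ be non-constant and not a multiple of such a function. Then there is an instance with a linear kernel, $n\le3$ and a point mass $Q$ in which every calibrated $\kappa$ has $V(\alpha')>V(\alpha)$.*

**Interpretation.** This result involves no rotation and no large-sample approximation. If $\tau$ is a centered random function with covariance proportional to $K$, the two expected squared biases are equal. Eq. (6) is then the exact reduction in expected risk.

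### 5.4 Implementation details

In stage 1, fit $\hat\eta$, diagonalize the empirical second-moment matrix, and compute $\hat w_j$ by plugging in $\hat\nu$. Given $\lambda$, find $\hat\kappa$ by bisection from

$$\sum_je_j\Big(\frac{\hat\kappa\hat w_j}{e_j+\hat\kappa\hat w_j}\Big)^2=\sum_je_j\Big(\frac\lambda{e_j+\lambda}\Big)^2.$$

In stage 2, run ridge regression with the penalty $\hat\Gamma$ on the remaining data.

## 6 Size of the improvement

**Proposition 6 (Sharp order of the gain).** *Let $\ell=1/\nu$, $d<\infty$ and $\omega=\max_jw_j/\min_jw_j$. Then $\inf_\lambda R(\lambda I)\le\omega\inf_\kappa R(\Gamma_\kappa)$. For every $\omega\ge1$, there is a design with $d=2$, $\Sigma=I$ and $\mathsf{LOLH}(1)$ in which*

$$\inf_\lambda R(\lambda I)\ge2\omega\sigma^2/n,\qquad\inf_\kappa R(\Gamma_\kappa)\le12\sigma^2/n.$$

*For $\omega=n$ and oracle nuisance functions, the fitted OAR estimator thus attains squared error $O(1/n)$, while no deterministic sequence of levels $\lambda$ makes CR consistent.*

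**Which function to use.** We recommend $\ell=1/\nu$. It is admissible for both dropout and kernels, and it is variance-optimal in the sense of Proposition 2(c).

**Limitations.** Our comparisons are between OAR and CR within the DR-learner, and they do not cover neural networks. Proposition 4 needs a sample size larger than the dimension. Proposition 5 uses oracle nuisance functions and controls the bias only on average.

**Conclusion.** Whether OAR improves on CR depends on both the shape and the strength of the penalty. Under mean rescaling, no non-constant shape guarantees a variance reduction. Under bias calibration, the admissible non-constant shapes are exactly $1/\nu+a$, with $a\ge-2$ for dropout and $a\ge0$ for kernels. For dropout under $\mathsf{LOLH}(1)$, they improve the leading risk at every CR level whenever overlap differs across features.

## Appendix A: Theoretical results

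### A.1 General tools

**Lemma 1 (Comparison identity).** *Let $N\succeq0$, let $W$ be symmetric, and let $\Lambda=\kappa(W+aI)\succ0$ with $\kappa,\lambda>0$. For a vector $k$, put $F(u)=u^\top Nu-2u^\top k$, $\alpha=(N+\lambda I)^{-1}k$, $\alpha'=(N+\Lambda)^{-1}k$ and $\Delta=\alpha'-\alpha$. Then*

$$\alpha^\top W\alpha-\alpha'^\top W\alpha'=\Big(\frac1\kappa-\frac a\lambda\Big)\big(F(\alpha')-F(\alpha)\big)+\Delta^\top\Big[W+2aI+\Big(\frac1\kappa+\frac a\lambda\Big)N\Big]\Delta.$$

*Proof.* The vector $\alpha'$ minimizes $F(u)+u^\top\Lambda u$, and $\alpha$ minimizes $F(u)+\lambda\|u\|^2$. Expanding each quadratic around its minimizer gives

$$\alpha^\top\Lambda\alpha-\alpha'^\top\Lambda\alpha'=F(\alpha')-F(\alpha)+\Delta^\top(N+\Lambda)\Delta,$$

$$\lambda(\|\alpha'\|^2-\|\alpha\|^2)=F(\alpha)-F(\alpha')+\Delta^\top(N+\lambda I)\Delta.$$

Multiply the first equation by $1/\kappa$ and the second by $a/\lambda$. Add them and use $W=\Lambda/\kappa-aI$. ∎

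**Lemma 2 (Stability).** *In Eq. (3), if $\gamma_j'/\gamma_j\in[1/c,c]$ for all $j$, then $R(\Gamma')\le c^2R(\Gamma)$.*

*Proof.* We have $q_j'=(1+e_j/\gamma_j')^{-1}\le cq_j$ and $1-q_j'=(1+\gamma_j'/e_j)^{-1}\le c(1-q_j)$. ∎

**Cell designs.** Draw a cell $J$ uniformly from $\{1,\dots,d\}$, and let $X$ be $\pm\sqrt d$ times the $J$-th unit vector. The sign probabilities and the values of $\nu$ at these points are free. Let $Y=A\beta^{*\top}X+N(0,\sigma^2)$, with independent noise. Then $\Sigma=I$, $w_j=\mathbb E[1/\nu\mid J=j]$, $\ell_j=\mathbb E[\ell(\nu)\mid J=j]$, and $\mathbb E[\ell(\nu)]=\sum_j\ell_j/d$.

Suppose $f(w)=\ell(1/w)$ is not affine on $[4,\infty)$. Then there are $w',w''\ge4$ and $t\in(0,1)$ with

$$f(tw'+(1-t)w'')\ne tf(w')+(1-t)f(w'').$$

Take $d=2$. Let $1/\nu=tw'+(1-t)w''$ on cell 1. On cell 2, let $1/\nu$ equal $w'$ or $w''$ with probabilities $t$ and $1-t$. This gives a design with

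$$w_1=w_2,\qquad\ell_1\ne\ell_2.\tag{7}$$

If instead $f$ is affine, non-negative and non-constant, then it is a positive multiple of $w+a$ with $a\ge-4$. The multiple is absorbed into $\kappa$.

### A.2 Proof of Proposition 1

In a cell design with $d=2$, mean rescaling gives $\gamma_1+\gamma_2=2\lambda$.

If $f$ is not affine, use design (7). Then $\gamma_1\ne\gamma_2$, and strict convexity of $(1+\gamma)^{-2}$ gives $V(\Gamma)>V(\lambda I)$.

If $f(w)=w+a$, take $(w_1,w_2)=(t,3t)$. As $t\to\infty$, $(\gamma_1,\gamma_2)\to(\lambda/2,3\lambda/2)$. Letting $\lambda\to\infty$ afterwards, the variance ratio tends to $(4+3\cdot\frac49)/4=4/3>1$.

For the functions in Eq. (2), let $1/\nu$ equal $4$ on cell 1 and $8$ on cell 2. Then $\gamma_1=0$, so $V(\Gamma)\ge4\sigma^2/n$. On the other hand, $V(\lambda I)=12\sigma^2/(n(1+\lambda)^2)$. ∎

### A.3 Proof of Proposition 2

In Steps 1–4, let $\ell=1/\nu+a$ with $a\ge-2$, so that $\gamma_j=\kappa(w_j+a)>0$. These steps use only Eq. (3), $e_j>0$ and $w_j\ge4$.

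**1. Calibration.** The map $\kappa\mapsto\sum_je_jq_j^2$ increases continuously and strictly from $0$ to $\sum_je_j$. Hence, a unique calibrated $\kappa$ exists. If all $w_j$ are equal, it gives $\Gamma_\kappa=\lambda I$.

Otherwise, calibration forces both $J_+=\{j:\gamma_j>\lambda\}$ and $J_-=\{j:\gamma_j<\lambda\}$ to be non-empty. Every $w_k$ with $k\in J_+$ exceeds every $w_j$ with $j\in J_-$. Since $J_-$ is non-empty, $\lambda\ge\kappa(4+a)\ge-\kappa a$. Therefore,

$$1/\kappa+a/\lambda\ge0\qquad\text{and}\qquad w_j+2a\ge0.\tag{8}$$

**2. Variance.** Apply Lemma 1 in dimension one with $N=k=e_j$ and $W=w_j$. Then $\alpha=1-p_j$, $\alpha'=1-q_j$, and $F(\alpha')-F(\alpha)=e_j(q_j^2-p_j^2)$. These differences are absolutely summable, and their sum is zero by calibration. Summing over $j$ gives the identity in Eq. (4).

For $d=\infty$, the left side is well defined, because $w_j(1-q_j)^2\le w_je_j/(4\gamma_j)\le e_j/(2\kappa)$ makes $V(\Gamma_\kappa)$ finite. All summands are non-negative by Eq. (8). Those in $J_+$ are positive, since there $w_j>4$ and $q_j\ne p_j$.

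**3. Bias.** Calibration says that

$$m:=\sum_{J_+}e_j(q_j^2-p_j^2)=\sum_{J_-}e_j(p_j^2-q_j^2),$$

which gives Eq. (5). The pairwise condition in Definition 2 implies $b_+\le Hb_-$. Also, $mb_-\le\sum_{J_-}e_jp_j^2\beta_j^{*2}\le B(\lambda I)$. Hence, $B(\Gamma_\kappa)-B(\lambda I)\le(H-1)B(\lambda I)$.

Now let $\Sigma=I$ and assume the averaged condition. Let $\bar b$ be the mean of all $\beta_j^{*2}$. Each set $\{j:q_j^2>u\}$ has the form $\{j:w_j>t\}$, and all $p_j$ are equal. Thus,

$$B(\Gamma_\kappa)=\int_0^1\sum_{j:\,q_j^2>u}\beta_j^{*2}\,du\le H\bar b\sum_jq_j^2=H\bar b\sum_jp_j^2=H\,B(\lambda I).$$

This proves (a) and (b), and shows that (i) implies (ii) and (iii).

**4. Optimal shape.** For $a=0$, $q_j$ minimizes $e_jq^2+\kappa w_j(1-q)^2$ over $q$. Hence, $\Gamma_\kappa$ minimizes $T+(\kappa n/\sigma^2)V$ among diagonal penalties. This proves (c).

**5. Necessity.** Suppose (i) fails. We construct a cell design with $\beta^*=(1,\dots,1)$ and a level $\lambda$ such that

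$$\inf_\kappa R(\Gamma_\kappa)>R(\lambda I).\tag{9}$$

This contradicts (iii). It also contradicts (ii), because $B=T$ for this $\beta^*$.

Put $v=\sigma^2/n$ and $q(\gamma)=\gamma/(1+\gamma)$. Completing the square in Eq. (3) gives

$$R(\Gamma)=R_0+\sum_j(1+vw_j)\big(q(\gamma_j)-q(vw_j)\big)^2,\qquad R_0=\sum_jq(vw_j).$$

*Non-affine $f$.* Use design (7). CR attains $R_0$ at $\lambda=vw_1$. The map $\kappa\mapsto R(\Gamma_\kappa)$ extends continuously to the compact interval $[0,\infty]$. It never equals $R_0$ there, since $\ell_1\ne\ell_2$. This gives Eq. (9).

*Affine $f$ with $-4\le a<-2$.* Choose $w\in(4,-2a)$, and set $w_1=4$ and $w_2=\dots=w_d=w$. Then $\gamma_1=c\gamma_2$ with $c=(4+a)/(w+a)$, and

$$4-cw=\frac{-a}{w+a}(w-4)>w-4.$$

Since $q'(0)=1$, we can fix $v$ so small that

$$|q(cvw)-q(4v)|>h:=|q(vw)-q(4v)|.$$

CR at $\lambda=vw$ has $R-R_0=(1+4v)h^2$, for every $d$. By continuity, there are $h'>h$ and an open interval around $vw$ on which $|q(c\gamma_2)-q(4v)|\ge h'$.

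If $\gamma_2$ lies in this interval, coordinate 1 contributes at least $(1+4v)h'^2$ to $R-R_0$. Otherwise, the remaining coordinates contribute at least $(d-1)c_0$, where $c_0>0$ depends on neither $d$ nor $\kappa$. Taking $d$ large gives Eq. (9). ∎

### A.4 Proof of Proposition 3

The counterexamples in Step 5 have $\Sigma=I$, so it remains to treat $\ell=1/\nu+a$. Take

$$u_1=(1,1,0)/\sqrt2,\quad u_2=(1,-1,0)/\sqrt2,\quad u_3=(0,0,1),\qquad e=(\tfrac32,\tfrac12,1),\quad w=(t,21t,3t),$$

with $t\ge4$. With probability $1/3$ each, let $X=\sqrt{3e_j}\,u_j$ and $1/\nu=w_j$. Then $\Sigma=\sum_je_ju_ju_j^\top$ has unit diagonal, and the diagonal of $\Sigma_{\ell(\nu)}$ is $h=(6t+a,6t+a,3t+a)$.

Since $h_1=h_2$, the penalty is also diagonal in the basis $(u_j)$, so Eq. (3) applies with $\gamma_j=\kappa h_j$. As $\lambda\to\infty$, the calibrated $\kappa$ tends to infinity, and $1-q_j^2\sim2e_j/\gamma_j$. Calibration thus gives $\kappa^{-1}\sum_je_j^2/h_j\sim\lambda^{-1}\sum_je_j^2$. Consequently,

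$$\frac{V(\Gamma)}{V(\lambda I)}\to\frac{\sum_jw_je_j^2/h_j^2}{(\sum_je_j^2/h_j)^2}\cdot\frac{(\sum_je_j^2)^2}{\sum_jw_je_j^2}.$$

As $t\to\infty$, the right side tends to $\frac{26}{27}\cdot\frac76=\frac{91}{81}>1$. ∎

### A.5 Proofs of Proposition 4 and Corollary 1

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Z_i$ are independent, centered, symmetric $d\times d$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\mathbb EZ_i^2\|\le b$, then

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2b+2Lt/3}\Big).$$

Put $U=\Sigma_0^{-1/2}X$, $S=\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}\succeq sI$, $G=\mathbb E[UU^\top]$ and $\hat G=\mathbb P_n[UU^\top]$. Also, put $\theta=\Sigma_0^{1/2}\beta^*$ and $\hat\theta=\Sigma_0^{1/2}\hat\beta$. The sample size condition implies $L/n\le\varepsilon$.

**1. Gram matrix.** Let $\mathcal A=\{\|\hat G-I\|\le3\varepsilon\}$. The matrices $Z_i=U_iU_i^\top-G$ satisfy $\|Z_i\|\le L$ and $\mathbb EZ_i^2\preceq L(1+\varepsilon)I$. For each fixed $i$, we have $\|G-I\|+\|Z_i\|/n\le2\varepsilon$. Applying Bernstein's inequality to the other $n-1$ terms with $t=n\varepsilon$ gives

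$$\mathbb P(\mathcal A^c\mid X_i)\le\delta:=2d\,e^{-n\varepsilon^2/(3L)}\le\frac{s^2}{4Ln}.$$

Therefore, for every function $h\ge0$,

$$\mathbb E\big[\mathbb P_n[h(X)]\,\mathbf 1_{\mathcal A^c}\big]\le\delta\,\mathbb E[h(X)].\tag{10}$$

**2. Decomposition.** Let $\xi=\phi(Z,\hat\eta)-\mathbb E[\phi(Z,\hat\eta)\mid X]$ and $r_0=\tau-g^*$. Then $\hat\theta-\theta=u+u_r+u_{r_0}$, where

$$u=(\hat G+S)^{-1}(\mathbb P_n[U\xi]-S\theta),\qquad u_h=(\hat G+S)^{-1}\mathbb P_n[Uh(X)].$$

**3. Leading term.** Let $y=(I+S)^{-1}(\mathbb P_n[U\xi]-S\theta)$. Then

$$\mathbb E[\|y\|^2\mid X_1,\dots,X_n]=\|(I+S)^{-1}S\theta\|^2+\tfrac1n\mathbb P_n\big[\hat v(X)\|(I+S)^{-1}U\|^2\big].$$

Hence, $\mathbb E\|y\|^2=\hat R(\Gamma)$, and Eq. (10) gives $\mathbb E[\|y\|^2\mathbf 1_{\mathcal A^c}]\le\delta\hat R(\Gamma)$. Next,

$$y-u=(I+S)^{-1}(\hat G-I)u=(\hat G+S)^{-1}(\hat G-I)y.$$

On $\mathcal A$, the first form gives $\|y\|/(1+3\varepsilon)\le\|u\|\le\|y\|/(1-3\varepsilon)$. Since $\|\hat G-I\|\le L$, the second form always gives $\|u\|\le(2L/s)\|y\|$. We have $\delta\le4L^2\delta/s^2\le\varepsilon$, so

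$$\frac{1-\varepsilon}{(1+3\varepsilon)^2}\hat R(\Gamma)\le\mathbb E\|u\|^2\le\Big(\frac1{(1-3\varepsilon)^2}+\varepsilon\Big)\hat R(\Gamma).$$

**4. Remainders.** By the Cauchy–Schwarz inequality,

$$u_h^\top(\hat G+S)u_h=\mathbb P_n[h\,U^\top u_h]\le(\mathbb P_nh^2)^{1/2}(u_h^\top\hat Gu_h)^{1/2}.$$

Thus, $u_h^\top(\hat G+S)u_h\le\mathbb P_nh^2$. Together with Eq. (10), this gives

$$\mathbb E\|u_r\|^2\le\big((1-3\varepsilon)^{-1}+\delta/s\big)\|r\|_{L_2}^2\le2\|r\|_{L_2}^2.$$

Since $\mathbb E[Ur_0]=0$, we have $\mathbb E\|\mathbb P_n[Ur_0]\|^2\le(L/n)\|r_0\|_{L_2}^2$. We use this on $\mathcal A$, and $\|u_{r_0}\|^2\le\mathbb P_nr_0^2/s$ on $\mathcal A^c$. This gives

$$\mathbb E\|u_{r_0}\|^2\le\Big(\frac L{n(1-3\varepsilon)^2}+\frac\delta s\Big)\|r_0\|_{L_2}^2\le\frac{2L}n\|r_0\|_{L_2}^2.$$

**5. Combination.** The loss $\|\hat g_\Gamma-g^*\|_{L_2}^2$ lies between $(1-\varepsilon)\|\hat\theta-\theta\|^2$ and $(1+\varepsilon)\|\hat\theta-\theta\|^2$. Proposition 4 follows from Minkowski's inequality and

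$$\frac{1-\varepsilon}{1+3\varepsilon}\ge1-4\varepsilon,\qquad(1+\varepsilon)\big((1-3\varepsilon)^{-2}+\varepsilon\big)\le(1+6\varepsilon)^2.\qquad∎$$

If $r=r_0=0$, the lower bound uses only $\delta\le\varepsilon$. It then holds for every $\Gamma\succ0$ once the sample size condition holds with $s=1$.

**Proof of Corollary 1.** If $\hat\kappa>(1+\varepsilon)\kappa$, every diagonal entry of $\hat\Gamma$ exceeds that of $\Gamma_\kappa$. This is impossible, because both penalties have the same $T$. Likewise, $\hat\kappa\ge\kappa/(1+\varepsilon)$. The entries therefore agree up to a factor $(1+\varepsilon)^2$, and Lemma 2 gives $R(\hat\Gamma)\le(1+\varepsilon)^4R(\Gamma_\kappa)$.

For a diagonal penalty, the variance part of $\hat R$ is $n^{-1}\sum_j(1-q_j)^2\hat M_{jj}/e_j$. Thus, $\hat R$ and $R$ agree up to a factor $1+\varepsilon$, and

$$\hat R(\hat\Gamma)\le(1+\varepsilon)^6\varrho\,\hat R(\lambda I).$$

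Apply the upper bound of Proposition 4 to $\hat\Gamma$ and the lower bound to $\lambda I$. The claim follows from $(1+6\varepsilon)(1+\varepsilon)^3/(1-4\varepsilon)\le1+15\varepsilon$. The bounds on $\varrho$ follow from Steps 1–3 of Appendix A.3. ∎

### A.6 Proof of Proposition 5

Use Lemma 1 at each $x$ with $N=\mathbf K/n$ and $k=k(x)/n$. The integrand of $T$ is then $K(x,x)+nF\ge0$.

**1. Existence.** The vector $\alpha'$ minimizes $F(u)+\kappa u^\top Du$. Comparing with $u=0$ shows that the integrand of $T(\alpha')$ and $n\kappa\,\alpha'^\top D\alpha'$ are both at most $K(x,x)$. Hence, all integrals are finite, and $T(\alpha')$ is continuous in $\kappa$ by dominated convergence.

As $\kappa\to\infty$, $T(\alpha')\to\int K(x,x)\,dQ$. The vector $k(x)$ lies in the range of $\mathbf K$, so $F$ is minimized at $\mathbf K^+k(x)$, where $\mathbf K^+$ is the pseudo-inverse. Comparing with this point shows that, as $\kappa\to0$,

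$$T(\alpha')\to\int\big(K(x,x)-k(x)^\top\mathbf K^+k(x)\big)\,dQ.$$

Diagonalizing $\mathbf K$ shows that $\min F<F(\alpha)<0$ whenever $k(x)\ne0$. Thus, $T(\alpha)$ lies strictly between the two limits, and a calibrated $\kappa$ exists.

**2. Sufficiency.** Integrate Lemma 1. Calibration removes the first term, which gives the identity in Eq. (6) for every $a>-4$. For $a\ge0$, the matrix in Eq. (6) is positive definite.

**3. Necessity.** Given $\mathbf K\succeq0$ and a vector $z$, let the $x_i$ be the rows of $\mathbf K^{1/2}$. Use the linear kernel, and let $Q$ be the point mass at $\sum_iz_ix_i$. At this point, $k(x)=\mathbf Kz$, so

$$T(\alpha)=(\alpha-z)^\top\mathbf K(\alpha-z).$$

In both cases below the $x_i$ are distinct, so we may assign the values $w_i=1/\nu(x_i)$ freely.

*Non-affine $f$.* Choose $w\in[4,\infty)^3$ such that $l=(f(w_i))_i$ is not in the span of $\mathbf 1$ and $w$. Choose $z$ with $z^\top\mathbf 1=z^\top w=0$ and $z^\top l\ne0$. Let $\mathbf K=I-\mathbf 1\mathbf 1^\top/3$.

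As $\lambda\to0$, we have $\alpha=z/(1+3\lambda)\to z$. Calibration then forces $\mathbf K(\alpha'-z)\to0$. Multiplying $(\mathbf K+3\kappa D)\alpha'=z$ by $\mathbf 1^\top$ gives $l^\top\alpha'=0$. Hence, $\alpha'\to z+t\mathbf 1$ with $t=-l^\top z/l^\top\mathbf 1\ne0$. Since $z^\top w=0$,

$$V(\alpha')-V(\alpha)\to\sigma^2t^2\sum_iw_i>0.$$

*Affine $f$ with $-4<a<0$.* Take $n=2$, $w_1\ne w_2$ and $z=(1,1)^\top$. Then $Dz$ is not parallel to $z$. Let $\mathbf K^{-1}$ have a small eigenvalue in the direction $Dz$ and eigenvalue one in the orthogonal direction. In this way, we can ensure

$$c^2:=\frac{z^\top D\mathbf K^{-1}Dz}{z^\top\mathbf K^{-1}z}<a^2,\qquad c>0.$$

We have $\alpha'-z=-2\kappa(\mathbf K+2\kappa D)^{-1}Dz$. Thus, $T(\alpha')$ is bounded away from zero when $\kappa$ is, and $T(\alpha')\sim4\kappa^2z^\top D\mathbf K^{-1}Dz$ as $\kappa\to0$. Similarly, $T(\alpha)\sim4\lambda^2z^\top\mathbf K^{-1}z$ as $\lambda\to0$.

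Calibration therefore gives $\lambda/\kappa\to c<|a|$, so $1/\kappa+a/\lambda\to-\infty$. The matrix in Eq. (6) is then negative definite for small $\lambda$. Finally, $\alpha'=\alpha$ would require $(\kappa D-\lambda I)\alpha=0$. This is impossible for small $\lambda$, because both entries of $\alpha$ are non-zero and $D$ is not a multiple of $I$. Hence, $V(\alpha')>V(\alpha)$.

In both cases, the limits hold along every choice of calibrated strengths. The conclusion thus holds for all calibrated $\kappa$ once $\lambda$ is small. ∎

### A.7 Proof of Proposition 6

Given $\kappa$, let $\lambda=\kappa(\max_jw_j\min_jw_j)^{1/2}$. Lemma 2 with $c=\sqrt\omega$ gives $R(\lambda I)\le\omega R(\Gamma_\kappa)$.

For the example, use a cell design with $w=(4,4\omega)$. Put $v=4\sigma^2/n$ and $\beta^*=(\sqrt{\omega v},0)$. For CR, with $p=\lambda/(1+\lambda)$,

$$R(\lambda I)\ge\omega v\big(p^2+(1-p)^2\big)\ge\omega v/2.$$

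For OAR, take $\kappa=1/(4\sqrt\omega)$, so that $\gamma=(\omega^{-1/2},\omega^{1/2})$. Then $B\le v$ and $V\le v+\omega v/\omega=2v$.

For $\omega=n$, apply Proposition 4 with $\Sigma_0=I$, $L=d=2$, $\varepsilon=1/100$ and $\operatorname{Rem}=0$. For OAR, take $s=n^{-1/2}$. For CR, use the remark after its proof, which covers all $\lambda>0$. For all large $n$, this gives $\operatorname{Err}(\Gamma_\kappa)^2\le14\sigma^2/n$ and $\inf_\lambda\operatorname{Err}(\lambda I)^2\ge\sigma^2$. ∎
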